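# Self-Play Q-Learners Provably Learn to Collude and to Punish: Sharp Conditions for Convergence to Pavlov

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertrand, Duque, Calvano and Gidel (2025) showed that self-play $\epsilon$-greedy Q-learning in the iterated prisoner's dilemma, started from a suitable always-defect table, visits either the Pavlov or the lose-shift policy. We prove that the same algorithm converges to the Pavlov equilibrium. We assume lower bounds on two of the eight initial Q-values, and neither bound can be lowered. The other six values are arbitrary, so the punishment that sustains collusion is itself learned. For a small fixed exploration rate and a small step size $\alpha$, with probability $1-\delta$ the whole table approaches the Pavlov fixed point within $O(\log(1/\delta)/\alpha)$ rounds and stays near it for $e^{\Omega(1/\alpha)}$ rounds. We also extend the initial rise of cooperation to symmetric games with any number of players and actions.

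## 1. Introduction

Q-learning pricing agents can sustain high prices in simulations, and they retaliate when a rival undercuts them (Calvano et al., 2020). Retaliation matters because it is what makes high prices an equilibrium. This leads to the following question.

> *Can Q-learners be proved to learn both parts of a collusive scheme, cooperation and punishment, and to keep them while they continue to explore?*

The closest answer is due to Bertrand et al. (2025), who study self-play with one-step memory in the prisoner's dilemma. Their main result (Theorem 3.3) says that, with high probability, an optimistic always-defect table reaches Pavlov or lose-shift within $O(1/\alpha)$ rounds.

Three issues remain. Lose-shift is not an equilibrium. The theorem concerns one visit and does not control what follows. Finally, the punishment is inherited from the initial table: on their time scale, the Q-values that govern the response to a unilateral defection barely move. Given more time these values do move, and they can switch to forgiveness.

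**Contributions.** We analyze the same stochastic algorithm, with no averaging and no modification.

- In every symmetric game with a unique best symmetric profile, optimism about a single action makes greedy self-play choose that profile in all but $O(1/\alpha)$ rounds. The result tolerates exploration (Theorem 3.2).
- In the prisoner's dilemma, the whole Q-table approaches the Pavlov fixed point and remains near it for an exponentially long time (Theorem 3.4). This is our main result. With decreasing step sizes the table converges to that point (Corollary 3.5).
- Both thresholds on the initial table are sharp (Proposition 3.6).

Section 2 describes the setting, Section 3 presents the results, and Section 4 discusses related work. The appendices contain the remaining proofs.

## 2. Setting and Background

### 2.1. Iterated Prisoner's Dilemma

In each round two players choose to cooperate (C) or defect (D). Playing $a$ against $b$ earns $r_{ab}$, where $r_{DC}>r_{CC}>r_{DD}>r_{CD}$. A player's state is the previous action pair, with that player's own action first. The discount factor is $\gamma\in(0,1)$. Three policies appear below.

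| Policy | DD | CC | CD | DC |
|---|---|---|---|---|
| Always defect | D | D | D | D |
| Lose-shift | C | D | D | D |
| Pavlov (Nowak & Sigmund, 1993) | C | C | D | D |

### 2.2. Q-Learning and Self-Play

We use Algorithm 1 of Bertrand et al. (2025). Both players read one table $Q$, each at their own state. Independently, each takes the greedy action with probability $1-\epsilon$ and the other action with probability $\epsilon$. Ties are broken by a fixed deterministic rule. Write $V(s)=\max_a Q_{s,a}$. If player 1 is in state $s$ and the actions are $(a,b)$, the update is

$$Q_{s,a}\leftarrow Q_{s,a}+\alpha\big(r_{ab}+\gamma V(ab)-Q_{s,a}\big),\qquad 0<\alpha\le1. \tag{1}$$

"The state" always means that of player 1. A state is *symmetric* if its actions coincide, and a round is symmetric if it starts in such a state. A round is *exploring* if some player takes a non-greedy action.

### 2.3. The Pavlov Fixed Point

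The self-play Bellman equation is

$$Q_{s,a}=\mathbb E_b\big[r_{ab}+\gamma V(ab)\big],$$

where $b$ is the $\epsilon$-greedy action of player 2. Suppose that

$$\gamma>\frac{r_{DC}-r_{CC}}{r_{CC}-r_{DD}}. \tag{2}$$

This is exactly the condition for Pavlov to be a strict subgame-perfect equilibrium. Under it, for small $\epsilon$, the Bellman equation has a solution $Q^\star$ whose unique greedy policy is Pavlov (Usui & Ueda, 2021; Bertrand et al., 2025, Proposition 2.2). Always defect also gives a solution, so the outcome of learning depends on the dynamics.

## 3. Q-Learning Dynamics

Section 3.1 explains why cooperation appears. Section 3.2 treats the longer time scale on which exploration reshapes the whole table.

### 3.1. Greedy and Nearly Greedy Play

In this subsection the stage game is any symmetric game with $n\ge2$ players and finitely many actions. A player's state is the previous profile, listed cyclically from that player's own action. Each player takes some non-greedy action with probability $\epsilon$, and player 1 updates the table as in (1).

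Let $\bar a=(a,\dots,a)$ and let $R(a)$ be the reward at $\bar a$. Suppose $R$ has a unique maximizer $a^*$. Put $R_1=R(a^*)$ and $R_2=\max_{a\ne a^*}R(a)$.

**Assumption 3.1 (Initialization).**

$$\text{(i)}\quad Q^0_{\bar a,a^*}>\frac{R_2}{1-\gamma}\ \text{ for all }a\neq a^*,\qquad\qquad \text{(ii)}\quad Q^0_{\bar a^*,a^*}>\frac{R_2+\gamma R_1}{1-\gamma^2}.$$

In the prisoner's dilemma, (i) says that $Q^0_{DD,C}$ exceeds the value of permanent mutual defection. Condition (ii) says that $Q^0_{CC,C}$ exceeds the value of lose-shift at CC.

**Theorem 3.2.** *Under Assumption 3.1 there are $c,M>0$, independent of $\alpha$ and $\epsilon$, such that the following holds for every $N$. With probability at least $1-(M\alpha\epsilon N)^{c/\alpha}$, the greedy action is $a^*$ in all but at most $M/\alpha$ of the first $N$ symmetric rounds.*

*In particular, if $\epsilon=0$ and the initial state is symmetric, all players choose $a^*$ in all but at most $M/\alpha$ rounds.*

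In a Bertrand oligopoly on a price grid, $a^*$ is the monopoly price.

From now on we subtract $R_1$ from all rewards and $R_1/(1-\gamma)$ from all Q-values, which does not affect play. Put $p=R_1-R_2$ and

$$K=2\max\{\|Q^0\|_\infty,\ \max|r|/(1-\gamma)\}.$$

Every entry stays in $[-K/2,K/2]$ and moves by at most $K\alpha$ per round.

Let $h(\bar a^*)=\gamma V(\bar a^*)$, let $h(\bar a)=V(\bar a)$ for $a\ne a^*$, and let $h=-K$ at asymmetric states. At the current state $s$, define

$$\Psi=|Q_{\bar a^*,a^*}|+\gamma\sum_{a\ne a^*}Q_{\bar a,a^*}+\sum_a\sum_{b\ne a^*}Q_{\bar a,b}-\alpha\gamma h(s).$$

This quantity is bounded and changes by at most $3K\alpha$ per round.

**Lemma 3.3.** *Asymmetric rounds do not increase $\Psi$. Suppose that, for some $\kappa>0$,*

$$V(\bar a)\ge-\frac p{1-\gamma}+\kappa\quad(a\ne a^*),\qquad V(\bar a^*)\ge-\frac p{1-\gamma^2}+\kappa. \tag{3}$$

*Then a non-exploring symmetric round does not increase $\Psi$. If its action is not $a^*$, it decreases $\Psi$ by at least $(1-\gamma)^2\kappa\alpha$.*

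*Proof.* An asymmetric round leaves the symmetric rows unchanged and starts at the lowest value of $h$. For a non-exploring round from $\bar a$ to $\bar b$ there are five cases.

- If $a\neq b$ and neither is $a^*$, then $\Delta\Psi/\alpha=R(b)-(1-\gamma)V(\bar a)\le-(1-\gamma)\kappa$.
- If $a=a^*\ne b$, then $\Delta\Psi/\alpha=R(b)-(1-\gamma^2)V(\bar a^*)\le-(1-\gamma^2)\kappa$.
- If $a\ne a^*=b$, then $\Delta\Psi=0$.
- If $a=b\ne a^*$, the updated entry falls by $\alpha e$ with $e\ge(1-\gamma)\kappa$. The value $V(\bar a)$ falls by at most as much, so $\Delta\Psi\le-(1-\gamma)\alpha e$.
- If $a=b=a^*$, the updated entry is multiplied by $1-\alpha(1-\gamma)$. Its absolute value falls by at least $|\Delta V(\bar a^*)|$, so $\Delta\Psi\le0$. ∎

*Proof of Theorem 3.2.* Suppose that at most $c/\alpha$ of the first $N$ symmetric rounds are exploring. By the binomial tail bound, this fails with probability at most $(en\alpha\epsilon N/c)^{c/\alpha}$.

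Let $m=\min\{Q^0_{\bar a^*,a^*},0\}$. Non-exploring updates move $Q_{\bar a^*,a^*}$ toward $0$ and $Q_{\bar a,a^*}$ toward $\gamma V(\bar a^*)$. Hence, throughout these rounds,

$$Q_{\bar a^*,a^*}\ge m-Kc,\qquad Q_{\bar a,a^*}\ge\min\{Q^0_{\bar a,a^*},\gamma m\}-2Kc.$$

We have $m>-p/(1-\gamma^2)$, and therefore $\gamma m>-p/(1-\gamma)$. So (3) holds throughout if $c$ and $\kappa$ are small. Exploring rounds add at most $3Kc$ to the bounded quantity $\Psi$, and Lemma 3.3 gives the claim. ∎

### 3.2. $\epsilon$-Greedy Q-Learning with Continued Exploration

We return to the prisoner's dilemma.

**Theorem 3.4.** *Suppose that (2) holds and that, in the original units,*

$$Q^0_{DD,C}>\frac{r_{DD}}{1-\gamma},\qquad Q^0_{CC,C}>\frac{r_{DD}+\gamma r_{CC}}{1-\gamma^2}.$$

*The other six entries and the initial state are arbitrary. There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0)$ and $\eta>0$, there are $M,c,\alpha_0>0$ with the following property. For all $\alpha\le\alpha_0$ and $\delta\in[e^{-c/\alpha},1/2]$, with probability at least $1-\delta$,*

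$$\text{the greedy policy of }Q^t\text{ is Pavlov}\quad\text{and}\quad\|Q^t-Q^\star\|_\infty\le\eta$$

*simultaneously for all $t$ with $M\log(1/\delta)/\alpha\le t\le e^{c/\alpha}$.*

**Corollary 3.5.** *Keep these hypotheses and fix $\epsilon\in(0,\epsilon_0)$. For $k=1,2,\dots$ in turn, play $\lceil(k/\alpha)^2\rceil$ rounds with step size $\alpha/k$. For some $c>0$ and all small $\alpha$, we have $Q^t\to Q^\star$ with probability at least $1-e^{-c/\alpha}$.*

**Proposition 3.6 (Sharpness).** *In each case below, for all small $\epsilon>0$ there is $c>0$ such that, for small $\alpha$, the conclusion holds for all $t\le e^{c/\alpha}$ with probability at least $1-e^{-c/\alpha}$.*

*(i) Given any row CC and any $Q^0_{DD,C}$ strictly below its threshold, the other entries can be chosen so that D stays greedy at DD.*

*(ii) Given any $Q^0_{CC,C}$ strictly below its threshold, the other entries can be chosen so that Assumption 3.1(i) holds and D stays greedy at CC.*

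**Comparison of the assumptions.** The initialization assumption of Bertrand et al. exists in two versions. One contains our two inequalities and three more. The other has no lower bound on $Q^0_{CC,C}$. Our example for Proposition 3.6(ii) satisfies that second version, so such a bound is needed to guarantee Pavlov.

**Plan of the proof.** After normalization, write

$$r_{CC}=0,\qquad r_{DC}=\tau,\qquad r_{DD}=-p,\qquad r_{CD}=-\sigma,\qquad d=\sigma-p>0.$$

Condition (2) becomes $0<\tau<\gamma p$. Let $X=CD$ and $Y=DC$. Denote the entries of rows $CC,DD,X,Y$ by $u_a,w_a,x_a,y_a$, respectively.

At $X$ player 2 reads row $Y$, and at $Y$ player 2 reads row $X$. The greedy actions of these two rows define four *modes*.

| Mode | Row $X$ | Row $Y$ | Non-exploring transitions |
|---|---|---|---|
| $\Pi$ (punish) | D | D | $X,Y\to DD$ |
| $E$ (exploit) | C | D | $X\to X$, $\ Y\to Y$ |
| $A$ (alternate) | D | C | $X\to Y$, $\ Y\to X$ |
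| $F$ (forgive) | C | C | $X,Y\to CC$ |

The obstacle is mode $F$, which raises the value of forgiving. We show that $F$ cannot last, and that each stay in it has a chance of being the last one.

The mechanism is the loop $Y\to Y$ of mode $E$. It runs for about $1/(2\epsilon)$ rounds and rewards $y_D$, while row $X$ is not updated. This keeps row $Y$ on D long enough for $x_C$ to fall.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c/\alpha}$, where $c>0$ may depend on $\epsilon$. Such statements concern times up to $e^{c/\alpha}$. *Eventually* means w.o.p. at all such times after a further $O_\epsilon(1/\alpha)$ rounds.

**Lemma 3.7.** *There are $K_1,K_2$, independent of $\epsilon$ and $\alpha$, such that the following hold for small $\epsilon$.*

*(i) Eventually the table lies in the region $\mathcal R$ defined by*

$$|u_C|,\ |w_C|,\ |V(CC)|,\ |V(DD)|\le K_1\epsilon,\qquad x_C,y_C\le K_1\epsilon,\qquad x_D,y_D\ge-p-K_1\epsilon,$$

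$$\omega:=\max\{y_C,-p\}+\sigma-\gamma x_D\ge d/6.$$

*In (ii)–(v) the process starts from any state and any table in $\mathcal R$ with entries in $[-K/2,K/2]$. Each conclusion is understood to hold unless the table leaves $\mathcal R$ first.*

*(ii) Let $N_t$ count the asymmetric rounds before $t$. W.o.p., up to and including the first time in mode $F$,*

$$x_C^t\le\max\{-\sigma,\ x_C^0-\tfrac{\gamma p}{80}\epsilon\alpha N_t\}+K_2\epsilon.$$

*(iii) W.o.p., row $Y$ is D-greedy at some time within $O_\epsilon(1/\alpha)$ rounds.*

*(iv) With probability at least $q>0$, independent of $\alpha$, the table reaches*

$$\mathcal G=\{x_C\le-p-(K_1+K_2+1)\epsilon\}$$

*within $O_\epsilon(1/\alpha)$ rounds.*

*(v) From $\mathcal G$, for each fixed $\eta>0$, eventually the policy is Pavlov and $\|Q-Q^\star\|_\infty\le\eta$.*

The lemma is proved in Appendices B–E.

*Proof of Theorem 3.4.* Apply (i), and then apply (iv) on $k$ successive windows of length $O_\epsilon(1/\alpha)$. By the Markov property, the probability of staying in $\mathcal R$ and missing $\mathcal G$ in all of them is at most $(1-q)^k$. Choose $k=O_\epsilon(\log(1/\delta))$ so that this is at most $\delta/2$, and apply (v). The remaining failure probabilities total at most $\delta/2$ if $c$ is small enough. ∎

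## 4. Related Work

**Q-learning without memory.** Banchio & Mantegazza (2022) find partial cooperation supported by ties between Q-values in a continuous-time approximation. Xu & Zhao (2024) show that competition is selected as exploration vanishes. Memoryless agents cannot condition a punishment on past play. Ties are also the main difficulty in our proof, where we treat them directly in the discrete process.

**Q-learning with memory.** The model, the use of optimism and the passage through lose-shift come from Bertrand et al. (2025). For independent learners, Ashkenazi-Golan et al. (2024) show that a strict subgame-perfect policy persists when the tables start near its Q-values. Chica et al. (2025) give conditions on the Q-values under which high prices lock in once experimentation has ended.

Liu, Xu & Zhao (2026) study independent finite-precision learners with a fixed step size. They give conditions under which mutual cooperation has positive limiting stationary frequency as $\epsilon\to0$, and they identify one-period punishment as the mechanism. Theorem 3.4 concerns self-play at a fixed $\epsilon$. It identifies the whole table and gives a time bound from a non-local set of initial conditions. Neither result implies the other.

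**Optimism and symmetric play.** Optimistic initialization as a substitute for exploration was analyzed by Even-Dar & Mansour (2001), and Theorem 3.2 builds on that idea. Kant-Q (Bharadwaj et al., 2026) learns the best common policy in symmetric Markov games by discarding rounds in which the actions differ. In the prisoner's dilemma it learns unconditional cooperation. Update (1) keeps those rounds, and they are the ones that teach punishment.

**Techniques.** Our drift estimate is of the type developed by Hajek (1982). Adding a small state-dependent correction to a potential is the perturbed Lyapunov method (Kushner & Yin, 2003).

## 5. Conclusion and Limitations

Two sharp inequalities on the initial table suffice for self-play Q-learning to learn the full Pavlov equilibrium, including its punishment, and to keep it for an exponentially long time.

The proof uses the shared table and the fact that only player 1's transition is learned from. It does not cover independent learners. We have not optimized $\epsilon_0$ or the dependence of $M$, $c$ and $\alpha_0$ on $\epsilon$. In general symmetric games we control only the symmetric rounds, over the horizon allowed by Theorem 3.2. Which punishments are learned in those games remains open.

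## Appendix A. Probabilistic Tools

Unless stated otherwise, constants and $O(\cdot)$ depend only on the rewards, $\gamma$ and $Q^0$. We fix these constants first, then take $\epsilon$ small, and then take $\alpha$ small. Auxiliary letters are local to each proof. All estimates apply from stopping times, by the strong Markov property.

The *drift* of a process $Z$ is $\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]/\alpha$. We use three elementary facts.

1. Each action pair has conditional probability at least $\epsilon^2$. A round is exploring with probability at most $2\epsilon$.
2. A symmetric round leaves rows $X$ and $Y$ unchanged, and it leads to $X$ and to $Y$ with equal probability. Put $\iota=\mathbf 1\{s=Y\}-\mathbf 1\{s=X\}$. The product of $\iota$ with any function of rows $X,Y$ therefore has zero drift in symmetric rounds.
3. Let $b$ be the greedy action of player 2 when the state is $s$. Call $r_{ab}+\gamma V(ab)$ the *target* of $Q_{s,a}$. At state $s$, this entry has drift
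$$\pi\cdot\big(\text{target}-Q_{s,a}+O(\epsilon)\big),$$
where $\pi=1-\epsilon$ if $a$ is greedy and $\pi=\epsilon$ otherwise.

**Lemma A.1.** *Let $U$ be a nonempty set of states, and let $N_t$ count the rounds before $t$ that start in $U$. Suppose that, before a stopping time $\rho$, the adapted process $Z$ satisfies $|\Delta Z|\le L\alpha$ and has drift at most $-\beta\mathbf 1\{s_t\in U\}$ whenever $Z_t\ge z$. Fix $\eta>0$. The numbers $L,\beta,\eta>0$ and $z$ may depend on $\epsilon$.*

*(a) W.o.p., $Z_t\le\max\{z,\ Z_0-\beta\alpha N_t/2\}+\eta$ for all $t\le\rho$, and $N_t\ge\epsilon^2t/2$ for all $t\ge1/\alpha$.*

*(b) For some $j=O_\epsilon(1)$, with probability at least $3/4$ we have $Z_t\le\max\{z+\eta,\ Z_0+j\alpha\}$ for all $t\le\min\{\rho,e^{c/\alpha}\}$.*

*Proof.* Freeze $Z$ at time $\rho$ and set

$$S_{k,t}=\sum_{i=k}^{t-1}\Big(\frac{\Delta Z_i}{\alpha}-\text{drift}_i\Big)-\frac\beta2(N_t-N_k).$$

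Each next state lies in $U$ with conditional probability at least $\epsilon^2$. Hence $S_{k,t}$ is at most a martingale with bounded increments, minus $\beta\epsilon^2(t-k)/2$, plus $\beta/2$. Hoeffding's lemma and the maximal inequality give

$$\mathbb P\big(\sup_tS_{k,t}\ge j\big)\le M'e^{-c'j},$$

with $M',c'>0$ independent of $\alpha$. Azuma's inequality gives the bound on $N_t$.

Given $t\le\rho$, take the smallest $k\le t$ such that $Z\ge z$ on $[k,t)$. Then

$$Z_t\le Z_k-\tfrac12\beta\alpha(N_t-N_k)+\alpha S_{k,t},$$

and either $k=0$ or $Z_k\le z+L\alpha$. A union bound over $k\le e^{c/\alpha}$ with $j=\eta/(2\alpha)$ proves (a). For (b), use a large constant $j$ when $k=0$. ∎

Fact 3 and Lemma A.1 give the following *tracking* principle. Suppose an entry's target is at most $m$ whenever the entry is at least $m$. Then w.o.p. the entry stays below $\max\{\text{initial value},m\}+O(\epsilon)$, and eventually it is below $m+O(\epsilon)$. The same holds for lower bounds.

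**Lemma A.2.** *Suppose that each round before a stopping time is classified in advance as idle or active. In idle rounds $\Delta Z\le0$. In active rounds $\Delta Z\le L$, and $\Delta Z\le-\kappa<0$ if the round is non-exploring. Let $\nu=3\epsilon^{\kappa/(\kappa+L)}\le1$. For $k\ge0$ and real $j$, the probability that $Z\ge Z_0+j$ at some time after at least $k$ active rounds is at most $\nu^k\epsilon^{j/(\kappa+L)}$.*

*Proof.* In an active round,

$$\mathbb E\big[\epsilon^{-\Delta Z/(\kappa+L)}\mid\mathcal F_t\big]\le\epsilon^{\kappa/(\kappa+L)}+2\epsilon^{1-L/(\kappa+L)}=\nu.$$

Thus $\epsilon^{-Z/(\kappa+L)}\nu^{-\#\text{active rounds}}$ is a nonnegative supermartingale. Apply the maximal inequality. ∎

## Appendix B. Proof of Lemma 3.7(i)

**Symmetric rows.** Let $m_0=\min\{u_C^0,0\}$. Choose $\kappa>0$ with

$$m_0\ge-\frac p{1-\gamma^2}+2\kappa,\qquad\min\{w_C^0,\gamma m_0\}\ge-\frac p{1-\gamma}+2\kappa,$$

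and stop if (3) fails. Put $\mu=(1-\gamma)^2\kappa/2$ and $\Psi'=\Psi+\alpha\mu\mathbf 1\{s\ne CC\}$.

By Lemma 3.3, $\Psi'$ does not increase in asymmetric rounds or in non-exploring rounds $CC\to CC$. It falls by at least $\mu\alpha$ in every other non-exploring symmetric round.

For a large constant $L$, consider $\pm u_C+L\epsilon\Psi'$. At CC with C greedy, its drift is at most $\mp(1-\gamma)u_C+O(\epsilon)$. In other symmetric rounds its drift is at most $K\epsilon-L\epsilon\mu/2<0$. In asymmetric rounds it does not increase. By Lemma A.1, w.o.p. $u_C\ge m_0-O(\epsilon)$ throughout, and eventually $|u_C|=O(\epsilon)$.

Next consider $\pm w_C+L\epsilon w_D$, which changes only at DD. If D is greedy there, $w_D$ has drift at most $-(1-\gamma)\kappa/2$, so the combination has negative drift. If C is greedy, its drift is $\pm(\gamma V(CC)-w_C)+O(\epsilon)$. Consequently,

$$w_C\text{ obeys the tracking principle with target }\gamma V(CC). \tag{4}$$

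In particular $w_C\ge\min\{w_C^0,\gamma m_0\}-O(\epsilon)$, so w.o.p. (3) never fails. Also, eventually $w_C\ge-O(\epsilon)$.

Suppose that eventually $V(CC),V(DD)\le m$, where $m\ge0$. Then eventually $u_C,w_C\le\gamma m+O(\epsilon)$. A D-entry of these rows above that level is greedy, so its target is $-p+\gamma V(DD)\le\gamma m$. Tracking therefore replaces $m$ by $\gamma m+O(\epsilon)$. After $O(\log(1/\epsilon))$ repetitions, $m=O(\epsilon)$.

**Asymmetric rows.** Up to $O(\epsilon)$, the targets are now as follows.

| Entry | Other asymmetric row is C-greedy | Other asymmetric row is D-greedy |
|---|---|---|
| $x_C$ | $0$ | $-\sigma+\gamma V(X)$ |
| $x_D$ | $\tau+\gamma y_C$ | $-p$ |
| $y_C$ | $0$ | $-\sigma+\gamma x_D$ |
| $y_D$ | $\tau+\gamma V(Y)$ | $-p$ |

Let $m\ge0$. Since $\gamma\tau<\sigma$, tracking improves a bound $x_C,\,x_D-\tau,\,y_C\le m$ to the same bound with $\gamma m+O(\epsilon)$. It improves $x_D,y_D\ge-p-m$ in the same way. Iterating gives the bounds in $\mathcal R$.

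**The bound on $\omega$.** Suppose $\omega\le d/5$. Then $\gamma x_D\ge4d/5$, so row $X$ is D-greedy. Write $\tilde y=\max\{y_C,-p\}$.

- At $Y$, the drift of $\omega$ is at least $-d/5-O(\epsilon)$. Indeed, $\tilde y$ cannot fall if $y_C<-p$. Otherwise $\Delta\tilde y\ge\Delta y_C$, and the target of $y_C$ is $y_C-\omega$.
- At $X$, the target of $x_D$ is at most $\tau+\gamma\tilde y$. Up to $O(\epsilon)$, the drift of $\omega$ is at least
$$\gamma(x_D-\tau-\gamma\tilde y)=\sigma-\gamma\tau+(1-\gamma^2)\tilde y-\omega\ge d-\omega\ge4d/5.$$

Without exploration, $\Delta\iota\le-1$ at $Y$ and $\Delta\iota\le2$ at $X$. Hence $-\omega+\frac{3d}{10}\alpha\iota$ has drift at most $-d/10+O(\epsilon)$ at both states. By Lemma A.1, eventually $\omega\ge d/6$. ∎

In Appendices C and D the process is stopped when it leaves $\mathcal R$. In mode $A$ we have $y_C\ge y_D\ge-p-K_1\epsilon$. Therefore

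$$\text{a non-exploring round at }(Y,A)\text{ lowers }y_C\text{ by }\alpha(y_C+\sigma-\gamma x_D)\ge\alpha d/10. \tag{5}$$

## Appendix C. Proof of Lemma 3.7(ii) and (iii)

### C.1. Without Forgiveness, $x_C$ Falls

Let $\chi=m\iota$, where $m=\gamma p/4$ in mode $\Pi$, $m=\gamma p/(32\epsilon)$ in mode $E$, and $m=-2K$ in modes $A$ and $F$. Set

$$\Lambda=\gamma x_D+\frac{50K}{d}\,y_C+\alpha\chi.$$

The targets and (5) give the following upper bounds, up to $O(\epsilon)$.

| State, mode | Drift of $x_C/\epsilon$ | Drift of $\Lambda$ |
|---|---|---|
| $X,\Pi$ | $-\sigma+\gamma x_D-x_C$ | $-\gamma(p+x_D)+\gamma p/4+\gamma p/8$ |
| $Y,\Pi$ | $0$ | $-\gamma p/4+\gamma p/8$ |
| $X,A$ | $K$ | $K-4K+\gamma p/8$ |
| $Y,A$ | $0$ | $-5K+4K+\gamma p/8$ |
| $X,E$ | $-\gamma p/(2\epsilon)$ | $\gamma p/(16\epsilon)$ |
| $Y,E$ | $0$ | $-\gamma p/32$ |

The term $\gamma p/8=2\epsilon\cdot2\max|\chi|$ covers the effect of exploration on $\chi$. At $(X,E)$ we used $x_C\ge x_D\ge-p-O(\epsilon)$, which gives $-\sigma-(1-\gamma)x_C\le-\gamma p$. At $(Y,E)$, $\chi$ is at its maximum and drops to $0$ with probability at least $\epsilon$.

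Outside mode $F$, whenever $x_C\ge-\sigma$, the process $x_C+\epsilon\Lambda$ thus has drift at most $-\epsilon\gamma p/40$ in asymmetric rounds. Its drift is zero in symmetric rounds. Since $\epsilon\Lambda=O(\epsilon)$, Lemma A.1 proves (ii). ∎

We also record a lower bound. If row $X$ is D-greedy and $x_C\ge-p/2$, then $\Lambda$ has drift at most $-\gamma p/10$ in asymmetric rounds. Apply Lemma A.1 to $-x_C+L\epsilon\Lambda$ with $L$ a large constant. This gives, w.o.p.,

$$x_C^t\ge x_C^0-O(\epsilon)\quad\text{until row }X\text{ is C-greedy or }x_C<-p/2. \tag{6}$$

### C.2. Forgiveness Cannot Last

Stop when row $Y$ becomes D-greedy. Until then the mode is $A$ or $F$, and $x_C$ has target $O(\epsilon)$. We may therefore assume $|x_C|=O(\epsilon)$, so that $x_D\ge-O(\epsilon)$ in mode $A$. Put

$$\theta=\frac\tau\gamma,\quad v=y_C+\theta,\quad v'=y_D+\theta,\quad x=x_D,\quad b=\frac{1+\gamma}\theta,\quad\mu=\frac{1+b(\sigma-\theta)}\gamma.$$

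Since $\theta<p<\sigma$, we have $\mu>1$. Choose $\zeta>0$ so small that

$$5\kappa:=\min\{\zeta\theta-\zeta^2/(4b),\ d-\zeta K\}>0.$$

Define

$$H=\frac{y_D}\epsilon-(1-\zeta)v-\frac b2v^2-\mu x-\frac b2x^2,\qquad G=(\mu+bx)(\gamma v-x).$$

Up to $O(\epsilon)$, the drift of $H$ is $0$ at $(X,F)$ and $-G$ at $(X,A)$. At $(Y,F)$ it is

$$(\gamma v+\theta-v')-(1-\zeta+bv)(\theta-v)=bv^2+\zeta(\theta-v)-v'\ \ge\ 5\kappa-v'.$$

At $(Y,A)$, with $e=v+\sigma-\theta-\gamma x\le K$, it is

$$\begin{aligned}(\theta-p-v')+(1-\zeta+bv)e&=G+d-\zeta e-v'+(\mu-\gamma)x+b(v^2-2\gamma vx+x^2)\\&\ge G+5\kappa-v'-O(\epsilon).\end{aligned}$$

We cancel the terms $\pm G$ with a correction $\chi\ge0$. When row $X$ is D-greedy, let $\chi=\max\{G,0\}$ at $Y$ and $\chi=\max\{-G,0\}$ at $X$. In all other cases let $\chi=0$.

- A non-exploring round at $(Y,A)$ moves to $X$ and leaves row $X$ unchanged. So $\Delta\chi=-G+O(\alpha)$.
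- A non-exploring round at $(X,A)$ has $\Delta\chi\ge G-O(\alpha)$. If $G\le0$, this follows from $\chi\ge0$. If $G>0$, then $x_D$ rises toward $\gamma v$, so row $X$ stays D-greedy and the next state is $Y$.
- In symmetric rounds and in mode $F$, $\Delta\chi\ge0$.

Without exploration we also have $\Delta\iota\ge1$ at $X$, because player 2 cooperates there, and $\Delta\iota\ge-2$ at $Y$. So whenever $v'\le2\kappa$, the process $H+\alpha(\chi+\kappa\iota)$ has drift at least $\kappa-O(\epsilon)$ in asymmetric rounds. Its drift in symmetric rounds is nonnegative.

Multiplied by $\epsilon$, this process equals $y_D+O(\epsilon)$. By Lemma A.1, eventually $v\ge v'\ge\kappa$.

The target $\gamma v$ of $x_D$ is then at least $\gamma\kappa$. Eventually $x_D>x_C$, so the mode is always $A$. By (5), $y_C$ now has drift at most $-d/20$ at every visit to $Y$. Since $y_C$ is bounded, w.o.p. the process stops within $O_\epsilon(1/\alpha)$ rounds. ∎

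## Appendix D. Proof of Lemma 3.7(iv)

Write $g_X=x_D-x_C$ and $g_Y=y_D-y_C$. A row *flips* when its greedy action changes.

We will twice prescribe the actions in $O_\epsilon(1)$ consecutive rounds. By Fact 1, this costs a factor in probability that does not depend on $\alpha$. Such a block moves the gaps by only $O_\epsilon(\alpha)$, so we must first reach a near tie.

### D.1. Reaching a Near Tie

**Lemma D.1.** *For each $\kappa>0$ there is $K_*$, independent of $\epsilon$ and $\alpha$, such that the following holds for small $\epsilon$. Let $s\in\{X,Y\}$. Start with $g_s>K_*\alpha$, and in mode $\Pi$ if $s=X$. Let $\rho=O_\epsilon(1/\alpha)$ be a stopping time before which $Q_{s,D}\ge-p+\kappa$. Let $T$ be the first time at which the state is symmetric, the mode is $\Pi$, and $g_s\le K_*\alpha$. With probability at least $3/4$, row $s$ does not flip by time $\min\{\rho,T\}$.*

*Proof.* Stop at $\rho$, at $T$, or when row $s$ flips. Begin a *cycle* at time $0$, and a new one whenever an asymmetric round leads to a symmetric state in mode $\Pi$. The *level* of a cycle is its initial value of $g_s/\alpha$.

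We claim that row $s$ flips during a cycle of level $j>K$ with conditional probability at most

$$\epsilon^{c_1j-M_1}+e^{-c/\alpha}, \tag{7}$$

where $c_1,M_1>0$ do not depend on $\epsilon$. In applying Lemma A.2 we use only values of $Z$ before the round that ends the cycle or flips row $s$. We may therefore assign that round any negative increment.

*Case $s=X$.* The mode is $\Pi$ or $A$. Define

$$Z=\begin{cases}K-g_Y/\alpha-\frac d{20}\mathbf 1\{s_t=Y\}&\text{in mode }A,\\0&\text{at }(X,\Pi),\\3K&\text{elsewhere in mode }\Pi.\end{cases}$$

Then $Z\ge0$, and $Z\le3K$ at the start of the cycle. Symmetric rounds do not increase $Z$, and asymmetric rounds increase it by at most $3K$. Apart from the final round, the non-exploring asymmetric transitions are

$$(Y,\Pi)\to(DD,A),\qquad(X,A)\to(Y,A),\qquad(Y,A)\to(X,A)\text{ or }(X,\Pi).$$

By (5), each lowers $Z$ by at least $d/20$. A flip of row $X$ must be preceded by at least $j/K-1$ asymmetric rounds, after which $Z\ge Z_0-3K$. Lemma A.2 gives (7).

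*Case $s=Y$.* A non-exploring round at $(Y,\Pi)$ is final. A non-exploring round at $(Y,E)$ with $g_Y\le\tau/4$ raises $g_Y$ by

$$\alpha\big(\tau-(1-\gamma)y_D\big)\ge\alpha\tau/2.$$

Before the flipping round, $g_Y$ must descend to $K\alpha$ while staying below $\tau/4$. This descent starts either at the beginning of the cycle or at a downcrossing of $\tau/4$. Apply Lemma A.2 to $-g_Y/\alpha$, with the rounds at $Y$ active. A union bound over the $O_\epsilon(1/\alpha)$ possible downcrossing times gives (7).

It remains to count cycles. Take $K_*\ge2K$, and consider any cycle after the first. With probability at least $(1-\epsilon)^2/2\ge1/3$, its first asymmetric round is at $s$ and is non-exploring. That round ends the cycle and lowers the level by an amount in $[\kappa/2,K]$.

From a level at most $j+1$, we therefore stop within $J=\lceil2(j+1)/\kappa\rceil$ cycles with probability at least $3^{-J}$. The expected number of cycles with level in $[j,j+1]$ is thus at most $1+J3^J$. By (7), the probability of a flip is at most

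$$\sum_{j\ge\lfloor K_*\rfloor}(1+J3^J)\,\epsilon^{c_1j-M_1}+O_\epsilon(1/\alpha)\,e^{-c/\alpha}.$$

This is below $1/4$ if $K_*\ge2M_1/c_1+1$ and $\epsilon,\alpha$ are small. ∎

### D.2. From Any Table in $\mathcal R$ to $\mathcal G$

There are four steps. Each takes $O_\epsilon(1/\alpha)$ rounds and succeeds with conditional probability bounded below independently of $\alpha$.

**Step 1: reaching a ready table.** Let $K_*$ be given by Lemma D.1 for $\kappa=p/2$. Call a table *ready* if

$$\text{row }Y\text{ is D-greedy},\qquad g_X\le K_*\alpha,\qquad\max\{x_C,y_D\}\ge-p/2.$$

By (ii), w.o.p. we reach either $\mathcal G$ or mode $F$ within $O_\epsilon(1/\alpha)$ rounds. It suffices to start in $F$. Let $\rho$ be the first time row $Y$ is D-greedy. By (iii), w.o.p. $\rho=O_\epsilon(1/\alpha)$.

In mode $F$, a non-exploring round at $s\in\{X,Y\}$ with $Q_{s,C}\le-p/4$ lowers $g_s$ by at least $\alpha p/5$. Apply Lemma A.2 to each $g_s/\alpha$, with $k=1$ and $j=0$. With probability at least $1/2$, the first row to flip has had its C-entry above $-p/4$ during this stay in $F$.

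If that row is $Y$, tracking gives $y_D\ge y_C\ge-p/3$ at time $\rho$. The mode is then $E$, and the table is ready.

If that row is $X$, then $x_C\ge-p/3$ at time $\rho$, since its target is $O(\epsilon)$ until then. Either the table is ready, or the mode is $\Pi$ and $g_X>K_*\alpha$. In the latter case, (6) keeps $x_C$ above $-p/2$ while row $X$ stays D-greedy. By (ii), this lasts only $O_\epsilon(1/\alpha)$ rounds. Lemma D.1 with $s=X$ now gives a ready table with probability at least $1/2$.

**Step 2: keeping row $Y$ on D while $x_C$ falls.** For a large constant $K_0$, put

$$\lambda=\frac{8K}{K_0\epsilon},\qquad B=4K(\lambda+1),\qquad\xi=\begin{cases}\lambda(g_X/\alpha+K)+2K\iota&\text{if row }X\text{ is D-greedy},\\-B\iota&\text{otherwise.}\end{cases}$$

Choose $K_0$ large enough that $4\epsilon B\le\tau/4$. Consider the process while row $Y$ is D-greedy and $x_C>-p+K_0\epsilon$.

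At $(X,\Pi)$ the drift of $g_X$ is $-(x_D+p)+O(\epsilon)$. This is at most $-K_0\epsilon/2$ for large $K_0$. If $g_X\le O_\epsilon(\alpha)$ initially, then w.o.p. $g_X\le\epsilon^2$ throughout, and so $\alpha\xi=O(\epsilon)$. We stop if this bound fails.

The expected increments of $\xi$ are bounded as follows.

- At $(X,\Pi)$ the bound is $-4K+2K+4\epsilon B$. A flip of row $X$ replaces the nonnegative term $\lambda(g_X/\alpha+K)$ by $0$, which only helps.
- At $(Y,\Pi)$ the bound is $-2K+4\epsilon B$.
- At $(Y,E)$ the bound is $4\epsilon B$.
- At $(X,E)$ the bound is $-\epsilon B/2\le-16K^2/K_0$. Here $\xi=B$ and cannot increase. With probability at least $\epsilon$ the state changes, and then $\xi\le2\lambda K+2K=B/2$.

The processes $-g_Y$ and $-y_D$ do not move at $X$. Their drifts are at most $K$ at $(Y,\Pi)$. At $(Y,E)$ their drifts are at most $-\tau/2+O(\epsilon)$, provided $y_D\le\tau/2$. Set

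$$Z=-g_Y+\alpha\xi,\qquad Z'=-y_D+\alpha\xi.$$

If either process is at least $-\tau/4$, then $y_D\le\tau/2$. Both therefore satisfy Lemma A.1 with $U=\{X,Y\}$, $z=-\tau/4$ and $\beta=\min\{\tau/8,16K^2/K_0\}$. This $\beta$ does not depend on $\epsilon$.

From a ready table, first prescribe a block of rounds with actions $(D,C)$. Row $X$ is updated at most once, so $\xi$ is bounded above independently of the length of the block. Each round after the first raises $g_Y$ by at least $\alpha\tau/2$, unless $y_D\ge\tau/2$, in which case $g_Y\ge\tau/3$ from then on. A block of length $O_\epsilon(1)$ thus makes $Z/\alpha$ smaller than any given constant.

Let $K_{**}$ be a constant, to be fixed in Step 3. Since $\xi\ge-B$, Lemma A.1(b) shows that, after a long enough block, with probability at least $1/2$ we have $g_Y>K_{**}\alpha$ up to the first time $t_1$ at which $x_C\le-p+K_0\epsilon$. By (ii), w.o.p. this takes $O_\epsilon(1/\alpha)$ rounds.

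Let $N$ count the asymmetric rounds between the end of the block and $t_1$. Lemma A.1(a) for $Z'$ gives

$$y_D^{t_1}\ge\min\{\tau/4,\ y_D^{\rm start}+\beta\alpha N/2\}-O(\epsilon).$$

Because the table was ready, either $y_D^{\rm start}\ge-p/2$, or $x_C$ has fallen by at least $p/3$, in which case $\alpha N\ge p/(3K)$. Put $\kappa'=\min\{p/3,\beta p/(7K)\}$. At time $t_1$ we have

$$x_C\le-p+K_0\epsilon,\qquad y_D\ge-p+\kappa',\qquad g_Y>K_{**}\alpha.$$

**Step 3: reaching a near tie in row $Y$.** Put

$$L=\frac{80(K_0+K_1+3K_2+1)}{\gamma p},\qquad\kappa''=\tfrac12\kappa'e^{-6L}.$$

By (ii), w.o.p.,

$$\text{from }x_C\le-p+(K_0+K_2)\epsilon,\text{ any }\lceil L/\alpha\rceil\text{ asymmetric rounds without }F\text{ lead to }\mathcal G. \tag{8}$$

Every update moves $y_D$ toward a value at least $-p-K_1\epsilon$. Hence $y_D\ge-p+\kappa''$ during the $3L/\alpha$ asymmetric rounds after $t_1$. This period covers Steps 3 and 4.

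The constant $\kappa''$ depends on neither $\epsilon$ nor $K_{**}$. Let $K_{**}$ be the constant of Lemma D.1 for $\kappa''$. Apply that lemma with $s=Y$, stopping after $\lceil L/\alpha\rceil$ asymmetric rounds. These rounds take $O_\epsilon(1/\alpha)$ time w.o.p.

With probability at least $1/2$, either (8) brings us to $\mathcal G$, or we reach a symmetric state in mode $\Pi$ with

$$g_Y\le K_{**}\alpha,\qquad x_C\le-p+(K_0+K_2)\epsilon.$$

**Step 4: keeping row $X$ on D.** Now put

$$\lambda=\frac\tau{32K},\qquad\mu=\frac{\lambda\kappa''}2,\qquad\kappa=\min\{\mu/2,\ (1-\gamma)p\},$$

$$\xi=\begin{cases}\lambda(g_Y/\alpha+K)-\mu\iota&\text{if row }Y\text{ is D-greedy},\\\frac\tau4\iota&\text{otherwise,}\end{cases}\qquad Z=-g_X+\alpha\xi.$$

Consider the process while row $X$ is D-greedy. At $(Y,\Pi)$, the drift of $g_Y$ is at most $-\kappa''+O(\epsilon)$. So w.o.p. $g_Y\le\epsilon$ and $\alpha\xi=O(\epsilon)$. We stop if this bound fails, or if the bound $x_C\le-p+O(\epsilon)$ from (ii) fails.

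Then $Z\ge-\kappa/2$ implies $x_D\le-p+\kappa$, and hence $\tau+\gamma V(Y)-x_D\ge\tau$. In that case the drift of $Z$ is bounded as follows, up to $O(\epsilon)$.

| State, mode | Upper bound on the drift of $Z$ |
|---|---|
| $X,\Pi$ | $\kappa-\mu\le-\mu/2$ |
| $Y,\Pi$ | $-\lambda\kappa''+\mu=-\mu$ |
| $X,A$ | $-\tau+\tau/2$ |
| $Y,A$ | $2\lambda K+\mu-\tau/4\le-\tau/8$ |

So Lemma A.1 applies with $z=-\kappa/2$.

From the end of Step 3, first prescribe the actions $(C,D),(D,C),(C,D),(D,C),\dots$ for a block of rounds. This leaves $x_C$ unchanged. Each pair of rounds raises $g_Y$ by at most $K\alpha$. It raises $g_X$ by at least $\tau\alpha$, unless $x_D>-p+\kappa$, in which case $g_X\ge\kappa/2$ already. Since $\lambda K=\tau/32$, a block of length $O_\epsilon(1)$ makes $Z/\alpha$ smaller than any given constant.

We have $\xi\ge-\tau/4$. By Lemma A.1(b), with probability at least $1/2$ we then have $g_X>0$ for the next $\lceil L/\alpha\rceil$ asymmetric rounds. Mode $F$ does not occur in that period, so (8) brings the table to $\mathcal G$. ∎

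## Appendix E. Convergence to the Fixed Point

*Proof of Lemma 3.7(v).* From $\mathcal G$, part (ii) gives

$$x_C\le-p-(K_1+1)\epsilon<x_D$$

up to and including the first time in mode $F$. So $F$ never occurs, and row $X$ stays D-greedy.

The target of $y_C$ is then $-\sigma+\gamma x_D\le\max\{y_C,-p\}-d/6$. It lies at least $d/12$ below $y_C$ whenever $y_C\ge-p-d/12$. Eventually $y_C\le-p-d/13<y_D$, and the mode is always $\Pi$.

Tracking now gives $x_D,y_D=-p+O(\epsilon)$. Both possible targets of $u_D$ and $w_D$ are then at most $\tau-\gamma p+O(\epsilon)$. Since $\tau<\gamma p$ and $u_C,w_C\ge-K_1\epsilon$, eventually the greedy policy is Pavlov.

From then on, the drift of $Q_{s,a}$ at state $s$ is exactly $\pi\cdot(\mathcal TQ-Q)_{s,a}$. Here $\pi\ge\epsilon$, and $\mathcal T$ is the Bellman operator against a fixed $\epsilon$-greedy Pavlov opponent. This operator is a $\gamma$-contraction in the supremum norm, with fixed point $Q^\star$.

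Apply Lemma A.1 to each $\pm(Q-Q^\star)_{s,a}$. An eventual bound $\|Q-Q^\star\|_\infty\le m$ improves to $\gamma m+(1-\gamma)\eta/2$. Finitely many repetitions give the bound $\eta$. ∎

*Proof of Corollary 3.5.* Choose $\eta_0$ so that every table within $3\eta_0$ of $Q^\star$ has greedy policy Pavlov. Fix $\eta\le\eta_0$. Suppose that block $k$ starts at distance $m\le\eta_0$ from $Q^\star$, and stop if the distance exceeds $m+\eta$.

By Lemma A.1, the distance stays below

$$\max\{m,\gamma(m+\eta)\}+(1-\gamma)\eta/2<m+\eta,$$

so the process does not stop. By the contraction argument above, the block ends within $\eta$ of $Q^\star$. These conclusions fail with probability at most $e^{-c(\eta)k/\alpha}$ once $\alpha/k$ is small.

By Theorem 3.4, the first block ends within $\eta_0$ of $Q^\star$ with probability $1-e^{-\Omega(1/\alpha)}$. Summing the failure probabilities with $\eta=\eta_0$ shows that all blocks do so with probability $1-e^{-\Omega(1/\alpha)}$. On this event, the Borel–Cantelli lemma gives $\limsup_t\|Q^t-Q^\star\|_\infty\le2\eta$ almost surely, for every rational $\eta\in(0,\eta_0]$. ∎

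## Appendix F. Proof of Proposition 3.6

**(i)** Let $\ell=-p/(1-\gamma)$, so that $w_C^0<\ell$. Start with

$$w_D=x_D=y_D=\ell,\qquad x_C=y_C=\ell-d.$$

Choose $\eta>0$ with $4\eta<\min\{d,\ell-w_C^0\}$. Stop when one of $w_D,x_D,y_D$ leaves $[\ell-\eta,\ell+\eta]$, or when one of $w_C,x_C,y_C$ exceeds $\ell-2\eta$.

Until then, rows $DD,X,Y$ are D-greedy. Their D-entries have target $-p+\gamma w_D$, which is within $\gamma\eta$ of $\ell$. Their C-entries have target $-\sigma+\gamma x_D\le\ell-3\eta$. By tracking, w.o.p. the process never stops.

**(ii)** Let $\ell=-p/(1-\gamma^2)$, so that $u_C^0<\ell$. Choose $\eta>0$ with $6\eta<\min\{d,\ell-u_C^0\}$ and $\gamma\ell-2\eta>-p/(1-\gamma)$. Start with

$$u_D=x_D=y_D=\ell+\eta,\qquad w_C=\gamma\ell,\qquad w_D=\gamma\ell+\eta,\qquad x_C=y_C=u_C^0.$$

This is an always-defect table. It satisfies $w_C>-p/(1-\gamma)$, $u_D>w_C/\gamma$ and $u_C<0$. In our units, these are the three conditions in the second version of the assumption of Bertrand et al.

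Stop when one of the following bounds fails:

$$u_D,x_D,y_D\in[\ell-2\eta,\ell+2\eta],\qquad u_C,x_C,y_C\le\ell-3\eta,$$

$$|w_C-\gamma\ell|\le2\eta,\qquad w_D\le\gamma\ell+2\eta.$$

Until then, rows $CC,X,Y$ are D-greedy. Their D-entries have target $-p+\gamma V(DD)$, which is within $2\gamma\eta$ of $\ell$. Their C-entries have target $-\sigma+\gamma x_D\le\ell-d+2\eta\le\ell-4\eta$.

The proof of (4) uses only that $V(DD)$ exceeds $-p/(1-\gamma)$ by a fixed margin. It therefore gives $|w_C-\gamma\ell|\le2\gamma\eta+O(\epsilon)$. Finally, $w_D$ has negative drift whenever it is greedy, so

$$w_D\le\gamma\ell+\max\{\eta,2\gamma\eta\}+O(\epsilon).$$

For small $\epsilon$, w.o.p. all the bounds hold strictly, so the process never stops. ∎
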